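\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

\begin{document}

\title{\bf A Short Proof of the Causal Feedback Formula\\
for Linear Quadratic Control of\\ Singular Volterra Integral Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
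Han, Lin and Yong wrote the optimal control of a linear quadratic problem for a
singular Volterra integral equation as a causal feedback, whose gain solves a
family of Fredholm equations. We give a short, self-contained proof of their
theorem, with one misprinted sign corrected. The hypotheses are theirs: bounded
coefficients, a singularity $(t-s)^{\beta-1}$ with $\beta>\frac12$, continuity
of the data of the state equation at the terminal time, and the standard
positivity conditions on the weights. Cross, linear and terminal terms are
allowed in the cost. The feedback formula follows from a single reciprocity
identity, used twice.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.}
45B05, 45D05, 49N10, 49N35.

\medskip
\noindent{\bf Keywords.}
Volterra equation, linear quadratic control, causal feedback, Fredholm equation,
reciprocity.

\section{Introduction.}

Fix $T>0$ and $\beta>\frac12$. We study the system
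\begin{equation}\label{state}
X(t)=\varphi(t)+\int_0^t\frac{A(t,s)X(s)+B(t,s)u(s)}{(t-s)^{1-\beta}}\,ds,
\qquad t\in[0,T],
\end{equation}
with state $X\in L^2(0,T;\R^n)$ and control $u\in\sU=L^2(0,T;\R^m)$. The cost of
a control is
\begin{equation}\label{cost}
\begin{aligned}
J(u)={}&\int_0^T\Big(\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran
+2\lan q,X\ran+2\lan\rho,u\ran\Big)dt\\
&+\lan GX(T),X(T)\ran+2\lan g,X(T)\ran,
\end{aligned}
\end{equation}
where $Q,S,R,q,\rho$ may depend on time. The hypotheses on the data,
(A1)--(A4), are listed in Section 2.

\medskip
\noindent{\bf Problem (P).} Minimize $J(u)$ over $u\in\sU$.
\medskip

A minimizer $\bar u$ and its state $\bar X$ form an {\it open-loop optimal
pair}. Systems of the form \eqref{state} include linear fractional differential
equations; see Lin--Yong \cite{LY}. The first order condition for Problem (P)
expresses $\bar u(t)$ through the values of $\bar X$ after time $t$. One would
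like a {\it causal} formula instead, which uses only the data of the problem and
the history up to $t$.

Pritchard--You \cite{PY} obtained such a formula for continuous kernels. Their
method, projection causality, separates the past of the control from its future
and leads to a Fredholm equation for the gain. Han--Lin--Yong \cite{HLY}
extended the formula to Problem (P) under (A1)--(A4). This is their main result,
\cite[Theorem 5.3]{HLY}; all our references to \cite{HLY} are to the arXiv
version of September 2021. After the analysis of the state equation and of the
open-loop problem, their proof has four stages. They invert the compressions of
the Hessian of $J$ (Lemma 4.1) and derive a feedback law in operator form
(Theorem 4.2). They then define the gain by an operator expression and verify
that it solves the Fredholm equation (Lemma 5.1). A further operator identity
converts the first feedback law into the final one (Theorem 5.2).

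Later work has treated related problems by other methods. Gomoyunov \cite{Go}
solved the Hamilton--Jacobi--Bellman equation for Caputo systems with continuous
coefficients, using the Fredholm equation of \cite{HLY}. For stochastic Volterra
equations, causal feedbacks were derived from Riccati-type equations by
Wang--Yong--Zhou \cite{WYZ}, by Hamaguchi--Wang \cite{HW} (singular kernels, no
terminal cost), and by Gong--Wang \cite{GW} (bounded kernels, with a terminal
cost). Closer in method to this paper, Abi Jaber--Neuman--Vo{\ss} \cite{ANV}
regard the first order condition as a Fredholm equation and solve it by
inverting operators truncated to $[t,T]$. Their kernels have sections uniformly
bounded in $L^2$, which can fail for the kernel \eqref{N} below because of the
terminal cost. We know of no earlier proof under (A1)--(A4) other than that of
Han, Lin and Yong.

Our proof starts from the observation that the optimal control (after completion
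of the square) and the gain solve the same symmetric equation on $[t,T]$, with
different right-hand sides. Testing each equation against the solution of the
other gives the feedback formula with the gain transposed. The same identity,
applied to the gain itself, removes the transpose. So there is no intermediate
feedback law, no operator expression for the gain, and no identity between
inverse operators to verify. The tools are Fubini's theorem, the Beta integral
and the Riesz representation theorem. Also, the identities hold at every point.
This matters because the formula is evaluated at the truncation time itself,
where an equality in $L^2$ gives no information.

The ingredients have earlier sources. Splitting the control at the current time
is the idea of \cite{PY}, and the change of control and the auxiliary trajectory
are taken from \cite{HLY}. Lemma \ref{resolvent} is the usual iterated kernel
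estimate; compare Henry \cite[Section 7.1]{He}. The reciprocity argument is the
classical one for the symmetry of a Green's function \cite{CH}, and the symmetry
of the gain appears, for Caputo systems, in \cite[Proposition 4.2]{Go}.
Resolvents of truncated Fredholm equations underlie the factorization theory of
Gohberg--Krein \cite{GK}; see Milman \cite{Mi} for factorization in hereditary
control. Our contribution is to show that reciprocity can replace the operator
calculus of \cite{HLY} with no additional hypothesis.

Section 2 solves the state equation, Section 3 finds the open-loop optimal
control, and Section 4 proves the feedback formula. Section 5 contains a
converse and an example, neither of which is needed for the proof.

\section{Preliminary Results.}

Let $\Delta=\{(t,s):0\les s<t\les T\}$. Functions on $\Delta$ are extended by
zero to $[0,T]^2$. We work with Borel functions defined at every point, and the
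bounds below are understood to hold everywhere. The letter $K$ denotes a
constant whose value may change. The hypotheses of \cite{HLY}, in force
throughout, are as follows.

\medskip
{\bf(A1)} $A:\Delta\to\R^{n\times n}$ and $B:\Delta\to\R^{n\times m}$ are
bounded, and $\varphi:[0,T]\to\R^n$ is square-integrable.

\smallskip
{\bf(A2)} For some modulus of continuity $\omega$ and all $(t,s)\in\Delta$ with
$t$ sufficiently close to $T$,
\[
|A(T,s)-A(t,s)|+|B(T,s)-B(t,s)|+|\varphi(T)-\varphi(t)|\les\omega(T-t).
\]

{\bf(A3)} $\beta>\frac12$.

\smallskip
{\bf(A4)} $Q,S,R$ are bounded, $q,\rho$ are square-integrable, $g\in\R^n$, the
matrices $Q(t),R(t),G$ are symmetric, and for some $\delta>0$,
\[
R(t)\ges\delta I,\qquad Q(t)-S(t)^\top R(t)^{-1}S(t)\ges0,\qquad G\ges0,
\qquad t\in[0,T].
\]

Call a matrix function $F$ on $\Delta$ a {\it$\beta$-kernel} if
$|F(t,s)|\les K(t-s)^{\beta-1}$. By (A3),
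\begin{equation}\label{sections}
\sup_t\int_0^T|F(t,s)|^2ds+\sup_s\int_0^T|F(t,s)|^2dt<\infty.
\end{equation}
For a square-integrable $f$ and a second $\beta$-kernel $H$, put
\[
(F\star f)(t)=\int_0^tF(t,s)f(s)\,ds,\qquad
(F\star H)(t,s)=\int_s^tF(t,\tau)H(\tau,s)\,d\tau.
\]
By \eqref{sections}, $F\star f$ is defined everywhere on $[0,T]$ and is bounded.
The Beta integral
\begin{equation}\label{beta}
\int_s^t\frac{(t-\tau)^{a-1}}{\Gamma(a)}\,\frac{(\tau-s)^{b-1}}{\Gamma(b)}\,d\tau
=\frac{(t-s)^{a+b-1}}{\Gamma(a+b)},\qquad a,b>0,
\end{equation}
shows that $F\star H$ is a $\beta$-kernel. These products are associative by
Fubini's theorem.

\begin{lemma}\label{resolvent}
For each $n\times n$ $\beta$-kernel $F$, there is a unique $\beta$-kernel
$\Phi$, its resolvent, with $\Phi=F+F\star\Phi$. For each square-integrable $f$,
the equation $X=f+F\star X$ has the unique square-integrable solution
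$X=f+\Phi\star f$.
\end{lemma}

\begin{proof}
Choose $c$ with $|F(t,s)|\les c(t-s)^{\beta-1}/\Gamma(\beta)$. By \eqref{beta},
the $j$th $\star$-power of $F$ satisfies
\[
|F^{\star j}(t,s)|\les\frac{c^j(t-s)^{j\beta-1}}{\Gamma(j\beta)}
\les\frac{c^jT^{(j-1)\beta}}{\Gamma(j\beta)}\,(t-s)^{\beta-1}.
\]
The coefficients on the right are summable, since $\Gamma(x)^{1/x}\to\infty$ as
$x\to\infty$. Hence $\Phi=\sum_{j\ges1}F^{\star j}$ is a $\beta$-kernel, and
$F\star\Phi=\Phi\star F=\Phi-F$. Thus $f\mapsto f+\Phi\star f$ is a two-sided
inverse of $X\mapsto X-F\star X$. Taking $f=F(\cdot,s)$ gives the uniqueness of
$\Phi$.
\end{proof}

For a bounded $C$ on $\Delta$, write $C_\beta(t,s)=C(t,s)(t-s)^{\beta-1}$.
Equation \eqref{state} reads $X=\varphi+A_\beta\star X+B_\beta\star u$, so it
has a unique solution, defined at every point of $[0,T]$. The value $X(T)$ is
also the limit of $X(t)$ as $t\uparrow T$, as in \cite{HLY}. Indeed, the part of
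the integral in \eqref{state} over $s\les T-\varepsilon$ is continuous at $t=T$
by (A2) and dominated convergence. By \eqref{sections}, the remaining part is at
most $K\big\||X|+|u|\big\|_{L^2(T-\varepsilon,T)}$, uniformly in $t$. This is
our only use of (A2).

Next we complete the square. Set
\begin{equation}\label{v}
v=u+R^{-1}(SX+\rho)
\end{equation}
and
\[
\begin{aligned}
\wh A(t,s)&=A(t,s)-B(t,s)R(s)^{-1}S(s),\qquad
&\wh\varphi&=\varphi-B_\beta\star(R^{-1}\rho),\\
\wh Q&=Q-S^\top R^{-1}S, &\wh q&=q-S^\top R^{-1}\rho.
\end{aligned}
\]
Then $(X,u)$ solves \eqref{state} if and only if
$X=\wh\varphi+\wh A_\beta\star X+B_\beta\star v$. By Lemma \ref{resolvent} the
latter equation has a unique solution for each $v\in\sU$, so $u\mapsto v$ is a
bijection of $\sU$. With $\Phi$ the resolvent of $\wh A_\beta$, we have
\begin{equation}\label{X}
X=\psi+\Psi\star v,\qquad\text{where}\quad
\psi=\wh\varphi+\Phi\star\wh\varphi,\quad\Psi=B_\beta+\Phi\star B_\beta,
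\end{equation}
and $\Psi$ is a $\beta$-kernel. The cost becomes
\begin{equation}\label{reduced}
J(u)=\int_0^T\Big(\lan Rv,v\ran+\lan\wh QX+2\wh q,X\ran
-\lan R^{-1}\rho,\rho\ran\Big)dt+\lan GX(T)+2g,X(T)\ran.
\end{equation}

\section{Open-loop Optimal Control.}

For $t,s\in[0,T]$, define
\begin{equation}\label{N}
N(t,s)=\int_{\max\{t,s\}}^T\Psi(\tau,t)^\top\wh Q(\tau)\Psi(\tau,s)\,d\tau
+\Psi(T,t)^\top G\Psi(T,s).
\end{equation}
The integral converges absolutely and is bounded, by \eqref{sections}. Therefore
\begin{equation}\label{h}
N(t,s)^\top=N(s,t),\qquad|N(t,s)|\les h(t)h(s),
\end{equation}
where $h=K(1+|\Psi(T,\cdot)|)$ is finite everywhere and square-integrable. The
bounds \eqref{sections} and \eqref{h} justify all uses of Fubini's theorem
below.

Let $\sigma\in[0,T)$. For square-integrable vector or matrix functions $y,z$ on
$[0,T]$ with $m$ rows, set
\begin{equation}\label{L}
\begin{aligned}
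(L_\sigma z)(t)&=R(t)z(t)+\int_\sigma^TN(t,s)z(s)\,ds,\qquad t\in[0,T],\\
[y,z]_\sigma&=\int_\sigma^Ty(t)^\top(L_\sigma z)(t)\,dt.
\end{aligned}
\end{equation}
The symmetry of $R$ and $N$ gives the {\it reciprocity identity}
\begin{equation}\label{reciprocity}
[y,z]_\sigma=[z,y]_\sigma^\top=\int_\sigma^T(L_\sigma y)(s)^\top z(s)\,ds.
\end{equation}

\begin{lemma}\label{solve}
For each $\sigma\in[0,T)$ and each square-integrable $f:[0,T]\to\R^m$, exactly
one square-integrable $z$ satisfies $L_\sigma z=f$ at every point of $[0,T]$.
\end{lemma}

\begin{proof}
For $y\in L^2(\sigma,T;\R^m)$, extended by zero, and $Y=\Psi\star y$, Fubini's
theorem and (A4) give
\begin{equation}\label{coercive}
[y,y]_\sigma=\int_0^T\Big(\lan Ry,y\ran+\lan\wh QY,Y\ran\Big)dt
+\lan GY(T),Y(T)\ran\ges\delta\int_\sigma^T|y|^2dt.
\end{equation}
Thus $[\cdot,\cdot]_\sigma$ is an inner product on $L^2(\sigma,T;\R^m)$, and by
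\eqref{h} it is equivalent to the usual one. The Riesz theorem gives a solution
$z_0$ of $L_\sigma z_0=f$ a.e.\ on $(\sigma,T)$, unique up to null sets. The
only candidate for $z$ is then
\[
z(t)=R(t)^{-1}\Big(f(t)-\int_\sigma^TN(t,s)z_0(s)\,ds\Big),\qquad t\in[0,T].
\]
It is square-integrable and equals $z_0$ a.e.\ on $(\sigma,T)$, so it solves the
equation everywhere.
\end{proof}

Given a control $u$, with $v$ as in \eqref{v}, its {\it causal} and
{\it auxiliary trajectories} are
\begin{equation}\label{trajectories}
X_\sigma(\tau)=\psi(\tau)+\int_0^{\min\{\tau,\sigma\}}\Psi(\tau,s)v(s)\,ds,
\qquad X^a(\sigma)=\psi(T)+\int_0^\sigma\Psi(T,s)v(s)\,ds.
\end{equation}
They enter the feedback through the square-integrable function
\begin{equation}\label{p}
p_\sigma(t)=\int_t^T\Psi(\tau,t)^\top
\big(\wh Q(\tau)X_\sigma(\tau)+\wh q(\tau)\big)d\tau
+\Psi(T,t)^\top\big(GX^a(\sigma)+g\big),\qquad t\in[0,T].
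\end{equation}
All three are determined by the data and the restriction of $(X,u)$ to
$[0,\sigma]$. In particular, $p_0$ does not depend on the control. Substituting
\eqref{trajectories} in \eqref{p} gives
$p_\sigma(t)=p_0(t)+\int_0^\sigma N(t,s)v(s)\,ds$, that is,
\begin{equation}\label{split}
L_\sigma v+p_\sigma=L_0v+p_0\qquad\text{on }[0,T],\quad
\text{for every }\sigma\in[0,T).
\end{equation}
A bar will mark the objects that belong to the optimal control.

\begin{proposition}\label{open}
Under {\rm(A1)--(A4)}, Problem {\rm(P)} has an optimal control, unique up to
null sets. It has a version $\bar u$ for which
\begin{equation}\label{Euler}
(L_\sigma\bar v)(t)=-\bar p_\sigma(t)\qquad
\text{for all }\sigma\in[0,T),\ t\in[0,T].
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar v$ be the solution of $L_0\bar v=-p_0$ given by Lemma \ref{solve}.
Inserting \eqref{X} in \eqref{reduced}, we find
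\[
J(u)=[v,v]_0+2\int_0^T\lan p_0,v\ran\,dt+c=[v-\bar v,v-\bar v]_0+c',
\]
with $c,c'$ independent of $u$. By \eqref{coercive}, the minimum is attained
exactly when $v=\bar v$ a.e. Put $\bar X=\psi+\Psi\star\bar v$ and
$\bar u=\bar v-R^{-1}(S\bar X+\rho)$. Then \eqref{Euler} follows from
\eqref{split}.
\end{proof}

\section{Causal Feedback via a Fredholm Integral Equation.}

For $\sigma\in[0,T)$, the gain $M_\sigma:[0,T]^2\to\R^{m\times m}$ is to satisfy
\begin{equation}\label{Fredholm}
R(t)M_\sigma(t,s)=-\int_\sigma^TN(t,\xi)M_\sigma(\xi,s)\,d\xi-N(t,s),
\qquad(t,s)\in[0,T]^2.
\end{equation}
We can now prove the main result.

\begin{theorem}[Han--Lin--Yong]\label{main}
Assume {\rm(A1)--(A4)}. For each $\sigma\in[0,T)$, equation \eqref{Fredholm} has
exactly one solution such that $M_\sigma(\cdot,s)$ is square-integrable for
every $s$. The unique optimal pair of Problem {\rm(P)} satisfies
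\begin{equation}\label{feedback}
\bar u(t)=-R(t)^{-1}\big(S(t)\bar X(t)+\rho(t)+\bar p_t(t)\big)
-\int_t^TM_t(t,s)R(s)^{-1}\bar p_t(s)\,ds
\end{equation}
for a.e.\ $t$, where $\bar p_t$ is formed from $\bar X_t$ and $\bar X^a(t)$ by
\eqref{p}. For the version of $\bar u$ in Proposition \ref{open},
\eqref{feedback} holds for every $t\in[0,T)$.
\end{theorem}

\begin{proof}
Equation \eqref{Fredholm} says that $L_\sigma M_\sigma(\cdot,s)=-N(\cdot,s)$ for
each $s$. Existence and uniqueness follow from Lemma \ref{solve}, applied column
by column.

Let $t\in[0,T]$ and let $z$ be square-integrable. Reciprocity
\eqref{reciprocity} gives
\[
[M_\sigma(\cdot,t),z]_\sigma=-\int_\sigma^TN(s,t)^\top z(s)\,ds
=-\int_\sigma^TN(t,s)z(s)\,ds.
\]
By the definition of $L_\sigma$, this means that
\begin{equation}\label{key}
R(t)z(t)=(L_\sigma z)(t)+[M_\sigma(\cdot,t),z]_\sigma.
\end{equation}

First take $z=\bar v$ and $\sigma=t<T$ in \eqref{key}. By \eqref{Euler},
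\begin{equation}\label{column}
R(t)\bar v(t)=-\bar p_t(t)-\int_t^TM_t(s,t)^\top\bar p_t(s)\,ds.
\end{equation}
Next take $z=M_\sigma(\cdot,s)$ in \eqref{key}:
\[
R(t)M_\sigma(t,s)=-N(t,s)+[M_\sigma(\cdot,t),M_\sigma(\cdot,s)]_\sigma.
\]
Exchanging $t$ and $s$ transposes the right-hand side. Hence
$R(t)M_\sigma(t,s)=M_\sigma(s,t)^\top R(s)$ for all $t,s\in[0,T]$, and in
particular
\[
R(t)^{-1}M_t(s,t)^\top=M_t(t,s)R(s)^{-1}.
\]
So $M_t(t,\cdot)$ is square-integrable. Multiplying \eqref{column} by
$R(t)^{-1}$ and using \eqref{v}, we obtain \eqref{feedback}.
\end{proof}

\begin{remark}
Our $\Phi,\Psi,\psi,M_\sigma$ are written $\wh\Phi,\wh\Psi,\wh\psi,\wh M_\sigma$
in \cite{HLY}, and in the notation of that paper
\[
\bar p_t=\wh\Theta^*\wh Q\bar X_t+\wh\Theta_T^*G\bar X^a(t)
+\wh\Theta^*\wh q+\wh\Theta_T^*g.
\]
Thus \eqref{feedback} is, term by term, the formula of
\cite[Theorem 5.3]{HLY}, and the case $S=0$, $\rho=0$ is
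\cite[Theorem 5.2]{HLY}. The last term of the Fredholm equation
\cite[(5.8)]{HLY} is printed with a plus sign. It should have a minus sign, as
it does in \cite[(5.2)]{HLY} and in \eqref{Fredholm}; see Example \ref{example}.
\end{remark}

\section{Concluding Remarks.}

The intermediate formula \eqref{column} is useful in its own right. It involves
only $M_t(\cdot,t)$ on $[t,T]$. At each time $t$, it is therefore enough to
solve \eqref{Fredholm} for the single value $s=t$, and the interpolation in $s$
carried out in \cite[Section 6]{HLY} can be avoided.

Identity \eqref{key} also shows that the feedback law singles out the optimal
control.

\begin{proposition}
Assume {\rm(A1)--(A4)}. If $u\in\sU$ satisfies \eqref{feedback} a.e., with its
own $X$ and $p_t$ in place of $\bar X$ and $\bar p_t$, then $u=\bar u$ a.e.
\end{proposition}

\begin{proof}
Put $r=L_0v+p_0$. By \eqref{split}, $r=L_tv+p_t$ for every $t<T$. The hypothesis
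is equivalent to \eqref{column} without bars. Subtracting it from \eqref{key},
taken with $z=v$ and $\sigma=t$, gives
\[
r(t)=-\int_t^TM_t(s,t)^\top r(s)\,ds\qquad\text{for a.e. }t.
\]
By \eqref{coercive} and \eqref{h}, each column of $M_t(\cdot,t)$ has
$L^2(t,T)$-norm at most $\delta^{-1}\|h\|_{L^2}h(t)$. Hence
$e(t)=\int_t^T|r|^2ds$ satisfies $e(t)\les K\int_t^Th(s)^2e(s)\,ds$. As $h^2$ is
integrable, Gronwall's inequality gives $e=0$. Thus $L_0(v-\bar v)=r=0$ a.e.,
and $v=\bar v$ a.e.\ by \eqref{coercive}.
\end{proof}

We close with a check of the signs.

\begin{example}\label{example}
Let $m=n=T=1$, $\beta\in(\frac12,1)$, $B(t,s)=(t-s)^{1-\beta}$ and
$\varphi=R=G=1$, and let the other data vanish. Then $X(t)=1+\int_0^tu\,ds$ and
$J(u)=\int_0^1u^2dt+X(1)^2$, so $\bar u=-\frac12$ and $\bar X(t)=1-\frac t2$.
For $t,s<1$ we have $N(t,s)=1$, $M_\sigma(t,s)=-1/(2-\sigma)$ and
$\bar p_t(s)=\bar X(t)$. Formula \eqref{feedback} becomes
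$\bar u(t)=-\bar X(t)/(2-t)$, the usual Riccati feedback. With the sign printed
in \cite[(5.8)]{HLY}, the right-hand side of \eqref{feedback} would be
$t-\frac32$.

The example also shows that the inverse of the compressed Hessian need not be
the compression of its inverse, contrary to the first identity in
\cite[Lemma 4.1]{HLY}. On $(\sigma,1)$, the solution of
$L_\sigma z=\mathbf1_{[\sigma,1]}$ is $1/(2-\sigma)$, while that of
$L_0z=\mathbf1_{[\sigma,1]}$ is $(1+\sigma)/2$. These differ for $0<\sigma<1$.
That identity plays no part in our proof, and Theorem \ref{main} shows that the
final formula of \cite{HLY} is unaffected.
\end{example}

\end{document}
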